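# Sharp Thresholds for Cluster Separability of Graph Neural Network Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

A dendrogram built from node embeddings has a perfect cut when every within-cluster distance is below every between-cluster distance. Schnoering, Bresson and Vazirgiannis gave a sufficient condition for a linearized graph neural network (GNN) to have this property. Their condition deteriorates with the number $k$ of clusters and the largest cluster size, and it needs at least $k$ embedding dimensions. We prove a condition with none of these restrictions, which also allows clusters far from cliques.

For unweighted graphs it yields an asymptotically exact threshold. Let $\varepsilon$ be the operator-norm distance from the Laplacian to that of the ideal cluster graph, and let $s$ be the smallest cluster size above one. Low-pass filtering separates the clusters up to $\varepsilon^2\sim 2q^*s$ and can fail beyond it, where $q^*\le 1/3$ is an explicit function of the mean features. For equidistant means the threshold is $2s/3$, and no polynomial filter does better. One ReLU layer raises it to $s$, where the partition ceases to be identifiable.

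## 1 Introduction

Schnoering et al. (2026) refine clusters of Bitcoin addresses by embedding the addresses with a GNN and cutting a dendrogram of the embeddings. Their main theorem describes graphs on which such a cut can be exact. We determine how far that guarantee extends.

**Perfect Cuts.** Fix a partition $C_1,\dots,C_k$ of $n$ nodes, with $2\le k<n$ and extreme cluster sizes $S_{\min},S_{\max}$. An embedding is *cluster-separable* if its largest within-cluster Euclidean distance is strictly below its smallest between-cluster distance. Single, average and complete linkage then recover the partition at some cut height.

**Linearized GNNs.** Let $L$ be the unnormalized Laplacian, with eigenvalues $\lambda_1\le\dots\le\lambda_n$ and first $k$ orthonormal eigenvectors $U_k$. The embedding is $H=p(L)Y$, where $p$ is a polynomial and $Y=XW\in\mathbb R^{n\times m}$ holds the transformed features. Put
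$$\alpha=\max_{i\le k}|p(\lambda_i)|,\qquad \beta=\max_{i>k}|p(\lambda_i)|,\qquad \gamma=\min_{i\le k}|p(\lambda_i)|,$$
and let $\sigma$ be the $k$-th singular value of $U_k^\top Y$. Let $L^\circ$ be the Laplacian of the *ideal cluster graph*, the disjoint union of cliques on the clusters, and set $\varepsilon=\|L-L^\circ\|_{\rm op}$. Theorem 2 of Schnoering et al. asserts separability when
$$\|Y\|_{\rm op}(\beta+\alpha M)<\gamma\sigma\big(\sqrt{2/S_{\max}}-M\big),\qquad M=4\sqrt{2k}\,(1-1/S_{\max})\,\varepsilon. \tag{1}$$

This forces $m\ge k$ and $\varepsilon<1/4$, so the only unweighted graph it covers is the ideal one. Their argument gives more once the eigengap is set to its unnormalized value $s=\lambda_{k+1}(L^\circ)$, the smallest cluster size above one. Even then it needs $\varepsilon=O(s/\sqrt{kS_{\max}})$.

**Contributions.**

1. We bound the low spectral projector of $L$ in the $\ell_\infty\to\ell_\infty$ norm, with no dependence on $k$ or $n$ (Lemma 1).
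2. We replace (1) by conditions that apply in every embedding dimension and do not require near-cliques. One of them applies to nonlinear networks (Theorem 2).
3. We find the threshold in $\varepsilon$ with its exact constant, prove an obstruction for all polynomial filters, and show that a nonlinearity overcomes it (Theorem 4 and Proposition 5).

## 2 Related Work

**Spectral Embeddings.** Peng et al. (2015) control the mean-square distance of spectral embeddings from cluster centers. A perfect cut requires control of every node. The closest deterministic results of that kind are the row-wise bounds of Damle and Sun (2020) and Boedihardjo et al. (2021), which Section 4.2 compares with ours. That slow eigenvectors arrange nodes near a simplex is familiar from metastability (Deuflhard and Weber, 2005; Bovier et al., 2005).

**Random Graph Models.** Abbe et al. (2020), Deng et al. (2021) and Bhaskara et al. (2024) obtain exact recovery by comparing eigenvectors with one-step neighborhood averages. Baranwal et al. (2021) and Chen et al. (2026) prove linear separability of convolved features in two-class block models. These results rely on random edges. We borrow the one-step comparison, but allow adversarial graphs and features with any number of clusters.

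## 3 Methodology

Condition (1) passes through Euclidean norms on all of $\mathbb R^n$, so every cluster contributes to the error at every node. We work with the oscillation $\omega(f)=\max f-\min f$ instead. This lets us treat the *worst* fraction of foreign neighbors exactly, while an *average* of foreign degrees controls the remainder.

The difficulty is that $L$ is known to be small on $\operatorname{span}(U_k)$ only in the Euclidean norm. We prove a three-term inequality for the sequence $\omega(L^tf)$. A maximum principle in $t$, in the spirit of exponential dichotomies, then converts its asymptotic growth rate into a one-step bound with no dimensional factor.

## 4 Theoretical Guarantees

All proofs are in Appendix A.

**Notation.** The graph is undirected and loopless, with weights $A_{ij}\in[0,1]$. Write $n_a=|C_a|$ and $P=U_kU_k^\top$. Let $U_k^\circ$ hold the normalized cluster indicators, and let $P^\circ=U_k^\circ U_k^{\circ\top}$. The *ideal filter* is $p(L)=P$.

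For $i\in C_a$, put $d_i=1+\sum_jA_{ij}$ and $o_i=\sum_{j\notin C_a}A_{ij}$. For $n_a\ge2$, let $g_a$ be the second-smallest eigenvalue of the Laplacian $L_a$ of the subgraph induced by $C_a$. Lemma 1 and Theorem 2 assume $g_a>0$. For any fixed real $r\ge2$, define
$$q=\max_i\frac{o_i}{d_i},\qquad \delta=\max_a\Big(\frac1{n_a}\sum_{i\in C_a}o_i^r\Big)^{1/r},\qquad \tau=\max_{a,\ i\in C_a}\frac r{g_a}\Big(\frac{n_a}{4d_i}\Big)^{1/r},\qquad \theta=\delta\tau .$$
The maxima defining $q$ and $\tau$ skip singleton clusters.

For a matrix $Z$ with rows $z_i$, let $R_Z$ be the diameter of its rows, $\bar z_a$ their mean on $C_a$, and $K_Z$ the convex hull of these means. Let $\Delta_Z$ and $\Omega_Z$ be the smallest and largest distance between the means of two different clusters. For $x\in[0,1]$, define the *margin*
$$\Gamma_Z(x)=\min_{a\ne b}\operatorname{dist}\big(B_a(x),B_b(x)\big)-x\Omega_Z,\qquad B_a(x)=(1-x)\bar z_a+xK_Z .$$
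The triangle inequality, and the segment joining the two closest means, give
$$(1-x)\Delta_Z-2x\Omega_Z\le\Gamma_Z(x)\le(1-2x)_+\Delta_Z-x\Omega_Z. \tag{2}$$
The sets $B_a(x)$ grow continuously with $x$. If the means are distinct, $\Gamma_Z$ therefore has a unique zero $q^*$, and
$$\frac{\Delta_Z}{\Delta_Z+2\Omega_Z}\le q^*\le\frac13,\qquad \Gamma_Z(x)\ge(q^*-x)\Omega_Z\quad\text{for }x\le q^*. \tag{3}$$

### 4.1 Results

We begin with the geometry of the low eigenspace.

**Lemma 1.** *Suppose $q\le1/2$ and $\theta\le1/50$. Then $\lambda_k<\lambda_{k+1}$, and the following hold.*

*(i) If $Z=PZ$, $i\in C_a$ and $j\in C_b$, possibly with $a=b$, then*
$$z_i-z_j\in(1-q)(\bar z_a-\bar z_b)+(q+25\theta)(K_Z-K_Z).$$

*(ii) $\|P-P^\circ\|_{\infty\to\infty}\le2q+210\theta$.*

*(iii) For some orthogonal $Q$, every row of $U_kQ-U_k^\circ$ has norm at most $(\sqrt2q+38\theta)/\sqrt{S_{\min}}$.*

Our main theorem carries this geometry over to GNNs. Part (c) concerns the averaged filter, a Laplacian version of that of Zhu and Koniusz (2021):
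$$p_T(x)=\frac1T\sum_{t=0}^{T-1}(1-x/\ell)^t,\qquad \ell\ge\max_i\sum_jA_{ij}.$$

**Theorem 2.** *The embedding $H$ is cluster-separable in each of the following cases.*

*(a) $H=p(L)Y$, and $Z=PH$ satisfies $\Gamma_Z(q)>50\theta\,\Omega_Z+2\sqrt2\,\beta\|Y\|_{\rm op}$.*

*(b) $H=p(L)Y$, and $\Gamma_Y(q)>290\theta R_Y+2\sqrt2\,\|p(L)-P\|_{\rm op}\|Y\|_{\rm op}$.*

*(c) $H=p_T(L)Y$, and $\Gamma_Y(q)>(2T\delta/\ell+16\tau\ell/T+8\theta)R_Y$.*

*(d) $H$ is arbitrary, and $\Gamma_H(q)>8\theta R_H+8\tau R_{LH}$.*

No rank condition appears, and (c) also avoids $\|Y\|_{\rm op}$. Part (d) covers nonlinear networks. This includes networks with unit-norm outputs, for which cosine and Euclidean separability coincide.

The clusters may be far from cliques. For example, if $g_a\ge cn_a$ for all $a$, then $r=2$ gives $\theta\le c^{-3/2}\delta/s$. Every node may then have a number of foreign neighbors proportional to $s$, however many clusters there are.

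In the variables of (1), part (a) gives the following.

**Corollary 3.** *The embedding $p(L)Y$ is cluster-separable whenever*
$$\|Y\|_{\rm op}\big(2\sqrt2\,\beta+\alpha M'\big)<\gamma\sigma\sqrt{2/S_{\max}},\qquad M'=(3q+52\theta)\sqrt{2/S_{\min}}.$$
*One may replace $3q+52\theta$ by $160\varepsilon/\sqrt s$, or by $160\varepsilon^2/s$ if the graph is unweighted. The coefficient $2\sqrt2$ cannot be lowered.*

With the first replacement, $M'\le80M/\sqrt{ksS_{\min}}$. The last assertion shows that the coefficient of $\beta$ printed in (1) is too small. The final estimates in the proof of Schnoering et al. give $4\beta$.

We next show that Theorem 2 reaches the exact threshold in $\varepsilon$.

**Theorem 4.** *Consider unweighted graphs. Let $\eta\in(0,1)$, and let $\mu_1,\dots,\mu_k\in\mathbb R^m$ be distinct, with diameter $\Omega$ and margin zero $q^*$. Call $Y$ $\rho$-admissible if its cluster means are the $\mu_a$ and $R_Y\le\rho\Omega$.*

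*(i) For every $\rho\ge1$ there is $s_0$, depending only on $\eta$ and $\rho$, such that if $s\ge s_0$ and*
$$\varepsilon^2\le2(q^*-\eta)s,$$
*then $PY$ and $p_T(L)Y$ are cluster-separable for every $\rho$-admissible $Y$. Here $\ell=2S_{\max}$ and $T=\lceil200\rho S_{\max}/(\eta s)\rceil$.*

*(ii) For all large $s$, there is a graph with $k$ clusters of size $s$ and $\varepsilon^2\le2(q^*+\eta)s$ on which $PY$ is not cluster-separable, even though $y_i=\mu_a$ throughout each $C_a$.*

*(iii) There is $\rho$, depending only on $\eta$, such that for all large $s$ some graph with $k$ clusters of size $s$ and $\varepsilon^2\le(2/3+\eta)s$ has the following property. For every polynomial $p$, there is a $\rho$-admissible $Y$ for which $p(L)Y$ is not cluster-separable.*

Parts (i) and (ii) settle the ideal filter for every configuration of means. Equidistant means have $q^*=1/3$, so (i) and (iii) make $2s/3$ the optimal threshold over all linearized GNNs. By (3) and the lemma of Johnson and Lindenstrauss (1984), $q^*\ge1/3-\eta$ is already possible with $m=O(\eta^{-2}\log k)$.

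The factor $2/3$ is exactly the cost of linearization.

**Proposition 5.** *Let $\eta\in(0,1)$ and $R_Y\le\rho$. Let $w_1,\dots,w_k$ be unit vectors with $|\langle\bar y_a,w_b\rangle-\mathbf 1_{a=b}|\le\eta/4$ for all $a,b$. Suppose the graph is unweighted, $s\ge s_0(\eta,\rho)$ and $\varepsilon^2\le(1-\eta)s$. Then the vectors*
$$\big(\operatorname{ReLU}(\langle(PY)_i,w_b\rangle-1/2)\big)_{b\le k}$$
*have cosine distance $0$ within clusters and $1$ between clusters. Under the weaker hypothesis $\varepsilon\le\sqrt s+1$, with $\rho\ge\sqrt2$, no function of $(A,Y,w)$ is always cluster-separable.*

Theorem 4 tolerates any imbalance of cluster sizes. The plain spectral embedding does not, and we can determine its threshold too.

**Proposition 6.** *Let $k\ge4$, let $S_{\min}$ exceed a suitable absolute constant, and put $\varepsilon_*=\max\{1,S_{\min}^{3/4}S_{\max}^{-1/4}\}$. Among unweighted graphs with these parameters, the rows of $U_k$ are always cluster-separable if $\varepsilon<\varepsilon_*/13$. They fail to be so for some graph with $\varepsilon\le C\varepsilon_*$, where $C$ is absolute.*

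### 4.2 Related Work

Put $\nu=\max_io_i/\min_ag_a$. Boedihardjo et al. (2021, Theorem 2.4) bound the row error in Lemma 1(iii) by $32(\nu^2+\nu\ln n)/\sqrt{S_{\min}}$, provided that $S_{\min}\ge3$ and
$$\nu\le\frac1{16(1+n/S_{\min})\ln n}.$$
With $r=\max\{2,\ln S_{\max}\}$ we have $q\le\nu$ and $\theta\le er\nu$. Up to absolute constants, Lemma 1 thus recovers their bound and removes the factor $n/S_{\min}\ge k$ from its hypothesis. When $g_a\ge cn_a$, taking $r=2$ also removes the logarithm.

Damle and Sun (2020, Theorem 3.1) treat general symmetric matrices. Combined with the degree estimates in Lemma 9 below, their theorem offers another route to the order of the $\varepsilon$-bounds in Corollary 3, so we do not regard that order as the main novelty. However, transferring a Euclidean row bound to $H$ costs a factor $\|U_k^\top Y\|_{\rm op}$. This grows like $\sqrt n$ for unit-scale means in fixed dimension. Parts (i) and (ii) of Lemma 1 avoid this loss and keep the exact coefficient of $q$. Theorem 4 needs both properties.

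## Conclusion and Limitations

Near the ideal cluster graph, the worst-case threshold for a perfect cut depends only on the smallest nontrivial cluster and the geometry of the mean features. The exact thresholds are asymptotic in $s$ and concern unweighted graphs. The constants multiplying $\theta$ are not optimized. When $q^*<1/3$, we locate the threshold of the best filter only between $2q^*s$ and $2s/3$. Finally, our conditions require homophily. We do not expect them to hold on the Bitcoin graphs of Schnoering et al., where most edges join different clusters.

## A Proofs of Section 4

For $f\in\mathbb R^n$, let $\bar f\in\mathbb R^k$ be its vector of cluster means, and set
$$\Phi_{ab}(f)=(1-q)(\bar f_a-\bar f_b)+q\,\omega(\bar f),\qquad \mathcal E(f)=\tau\,\omega(Lf)+\theta\,\omega(f).$$
Note that $|\Phi_{ab}(f)-\Phi_{ab}(y)|\le2\|\bar f-\bar y\|_\infty$. Also, $\xi\mapsto\Phi_{ab}(Z\xi)$ is the support function of $B_a(q)-B_b(q)$, and $\xi\mapsto\omega(\overline{Z\xi})$ is that of $K_Z-K_Z$.

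### A.1 Proof of Lemma 1

Internal edges cancel when $Lf$ is summed over a cluster. The mean of $o_i$ on a cluster is at most $\delta$, so
$$\|\overline{Lf}\|_\infty\le\delta\,\omega(f). \tag{4}$$

**Lemma 7.** *If $q\le1/2$, then for every $f\in\mathbb R^n$, $i\in C_a$ and $j\in C_b$,*
$$f_i\le(1-q)\bar f_a+q\max\bar f+4\mathcal E(f),\qquad f_i-f_j\le\Phi_{ab}(f)+4\mathcal E(f).$$
*In particular, $\omega(f)\le\omega(\bar f)+4\mathcal E(f)$.*

*Proof.* Let $n_a\ge2$. Write $\|\cdot\|_{r,a}$ for the $L^r$ norm under the uniform probability on $C_a$, and $\Pi$ for averaging on $C_a$. The operator $e^{-tL_a}(I-\Pi)$ has norm at most $e^{-g_at}$ on $L^2$ and at most $2$ on $L^\infty$. By Riesz–Thorin interpolation, its norm on $L^r$ is at most $2^{1-2/r}e^{-2g_at/r}$. Integrating over $t\ge0$ bounds the $L^r$ norm of the pseudoinverse $L_a^+$ by $r4^{-1/r}/g_a$. (Boedihardjo et al. prove an $L^\infty$ counterpart.)

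On $C_a$, the vectors $Lf$ and $L_a(f|_{C_a})$ differ at node $i$ by at most $o_i\omega(f)$. Moreover, $Lf$ is within $\omega(Lf)/2$ of a constant, which $L_a^+$ annihilates. Hence
$$\|f-\bar f_a\|_{r,a}\le\frac{r4^{-1/r}}{g_a}\Big(\tfrac12\omega(Lf)+\delta\,\omega(f)\Big). \tag{5}$$

With $\tilde A=A+I$, we have
$$f_i=\sum_j\frac{\tilde A_{ij}}{d_i}f_j+\frac{(Lf)_i}{d_i}. \tag{6}$$
The weights in this sum total one and are each at most $1/d_i$. Hölder's inequality and (5) give
$$\Big|\sum_{j\in C_a}\frac{\tilde A_{ij}}{d_i}(f_j-\bar f_a)\Big|\le\Big(\frac{n_a}{d_i}\Big)^{1/r}\|f-\bar f_a\|_{r,a}\le\tau\Big(\tfrac12\omega(Lf)+\delta\,\omega(f)\Big).$$
Testing $L_a$ on the centered indicator of $i$ yields $g_a\le\frac{n_a}{n_a-1}(L_a)_{ii}\le\min\{n_a,d_i\}$. So $g_a\le n_a^{1/r}d_i^{1-1/r}$. Since $r4^{-1/r}\ge1$, it follows that $1/d_i\le\tau$.

Put $e_\pm=\tau\big(\tfrac12\omega(Lf)+\delta\omega(f)+\max(\pm Lf)\big)$. Both maxima are nonnegative because $Lf$ sums to zero, and $e_++e_-=2\mathcal E(f)$. The weight outside $C_a$ in (6) is at most $q$, so
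$$f_i\le(1-q)\bar f_a+q\max f+e_+.$$
This also holds for singleton clusters, where $f_i=\bar f_a$. At a maximizer of $f$ it gives $\max f\le\max\bar f+e_+/(1-q)$. Substituting back,
$$f_i\le(1-q)\bar f_a+q\max\bar f+2e_+.$$
This proves the first claim. Adding the same inequality for $-f$ at $j$ proves the second. The third follows from $\Phi_{ab}(f)\le\omega(\bar f)$. ∎

Assume now that $q\le1/2$ and $\theta\le1/50$. If $w$ is constant on clusters, then $w^\top Lw\le2\sum_io_iw_i^2\le2\delta\|w\|_2^2$. Also $L\succeq\bigoplus_aL_a$. In non-singleton clusters $d_i\le2n_a$, which gives $\tau\ge1/(\sqrt2g_a)$. Therefore
$$\lambda_k\le2\delta<\frac1{\sqrt2\,\tau}\le\min_ag_a\le\lambda_{k+1}. \tag{7}$$
As in Peng et al. (2015), $\lambda_{k+1}\|(I-P)w\|_2^2\le w^\top Lw$. Thus, for $w$ constant on clusters,
$$\|U_k^\top w\|_2\ge\sqrt{1-3\theta}\,\|w\|_2\ge(1-2\theta)\|w\|_2. \tag{8}$$

**Lemma 8.** *If $f=Pf$, then*
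$$\omega(Lf)\le3\delta\,\omega(f),\qquad \omega(f)\le\tfrac32\omega(\bar f),\qquad 4\mathcal E(f)\le25\theta\,\omega(\bar f).$$
*Moreover, $\|\overline{Py}-\bar y\|_\infty\le40\theta\,\omega(y)$ for every $y\in\mathbb R^n$.*

*Proof.* Consider any sequence of vectors with $f^{(t+1)}=Lf^{(t)}$, and put $x_t=\omega(f^{(t)})$. Lemma 7 and (4) give
$$x_t\le2\delta x_{t-1}+4\theta x_t+4\tau x_{t+1}.$$
Suppose that $z>0$ satisfies
$$2\delta/z+4\theta+4\tau z<1. \tag{9}$$
Then $x_tz^{-t}$ has no positive maximum at an interior index. Indeed, at such an index $x_{t-1}\le x_t/z$ and $x_{t+1}\le zx_t$, which would give $x_t<x_t$.

*Forward iteration.* Let $f=Pf$. If $\delta=0$, then $Lf=0$ by (7). Otherwise take $f^{(t)}=L^tf$ for $t\ge0$, and $z=3\delta$. The left side of (9) is $2/3+16\theta<1$, and $x_tz^{-t}\to0$ by (7). The maximum is therefore attained at $t=0$. In both cases $\omega(Lf)\le3\delta\omega(f)$, so $4\mathcal E(f)\le16\theta\omega(f)$. Lemma 7 then gives $\omega(f)\le\omega(\bar f)/(1-16\theta)\le\frac32\omega(\bar f)$, and the third bound follows.

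*Backward iteration.* Let $v=y-Py$. The matrix $L$ is invertible on $\ker P$, so we may take $f^{(t)}=L^tv$ for $t\le0$, and $z=1/(8\tau)$. The left side of (9) is $1/2+20\theta<1$. Since $z<\lambda_{k+1}$, we have $x_tz^{-t}\to0$ as $t\to-\infty$. The maximum is again attained at $t=0$, so $x_{-1}\le8\tau x_0$. By (4), $\|\bar v\|_\infty\le8\theta\omega(v)$. The forward bound, applied to $Py$, now gives
$$\omega(v)\le\omega(y)+\tfrac32\omega(\bar y-\bar v)\le\tfrac52\omega(y)+24\theta\,\omega(v).$$
Hence $\omega(v)\le5\omega(y)$, and $\|\bar v\|_\infty\le40\theta\omega(y)$. ∎

*Part (i).* For $f=Z\xi$, Lemmas 7 and 8 give
$$f_i-f_j\le\Phi_{ab}(f)+25\theta\,\omega(\bar f). \tag{10}$$
The right side is the support function, at $\xi$, of the compact convex set in (i). The inclusion follows.

*Part (ii).* Let $f=Py$. Lemma 8 gives $\omega(\bar f)\le(1+80\theta)\omega(y)\le2.6\,\omega(y)$, and so $4\mathcal E(f)\le65\theta\omega(y)$. Replacing $\bar f$ by $\bar y$ in Lemma 7 yields
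$$f_i\le(1-q)\bar y_a+q\max\bar y+105\theta\,\omega(y),\qquad f_i-f_j\le\Phi_{ab}(y)+145\theta\,\omega(y). \tag{11}$$
Apply the first inequality to $\pm y$ and use $\omega(y)\le2\|y\|_\infty$.

*Part (iii).* For $Z=U_k$ we have $\Omega_Z\le\sqrt{2/S_{\min}}$. Averaging (i) over $j\in C_a$ shows that each row is within $(q+25\theta)\sqrt{2/S_{\min}}$ of its cluster mean. By (8), the singular values of $U_k^{\circ\top}U_k$ lie in $[1-2\theta,1]$. Polar decomposition gives an orthogonal $Q$ with $\|U_k^{\circ\top}U_kQ-I\|_{\rm op}\le2\theta$. The mean of $U_kQ$ on $C_a$ is then within $2\theta/\sqrt{n_a}$ of the corresponding row of $U_k^\circ$. Finally, $25\sqrt2+2<38$. ∎

### A.2 Proof of Theorem 2

Each hypothesis forces $q<1/3$ by (2). Since $\Gamma\le\Omega\le R$, hypotheses (a) and (b) also force $\theta<1/50$.

Suppose that for some matrix $Z$ and some $e\ge0$,
$$\langle h_i-h_j,\xi\rangle\le\Phi_{ab}(Z\xi)+e \tag{12}$$
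for all unit $\xi$, all $a,b$, and all $i\in C_a$, $j\in C_b$. Then $h_i-h_j$ is within $e$ of $B_a(q)-B_b(q)$. Within-cluster distances are thus at most $q\Omega_Z+e$, and between-cluster distances are at least $\Gamma_Z(q)+q\Omega_Z-e$. So $\Gamma_Z(q)>2e$ implies separability. It remains to verify (12) in each case.

*(a)* We have $\|H-PH\|_{\rm op}\le\beta\|Y\|_{\rm op}$. Two rows of a matrix differ by at most $\sqrt2$ times its operator norm. So (10) gives (12) with $Z=PH$ and $e=25\theta\Omega_Z+\sqrt2\beta\|Y\|_{\rm op}$.

*(b)* In the same way, (11) gives (12) with $Z=Y$ and $e=145\theta R_Y+\sqrt2\|p(L)-P\|_{\rm op}\|Y\|_{\rm op}$.

*(c)* The matrix $N=I-L/\ell$ is stochastic, so it does not increase $\omega$. For $y=Y\xi$ and $h=p_T(L)y$, we have $Lh=(\ell/T)(y-N^Ty)$, where $N^T$ is the $T$-th power. Hence $4\mathcal E(h)\le(8\tau\ell/T+4\theta)\omega(y)$. By (4), each application of $N$ moves each cluster mean by at most $\delta\omega(y)/\ell$. Thus $\|\bar h-\bar y\|_\infty\le T\delta\omega(y)/(2\ell)$. Lemma 7 gives (12) with $Z=Y$ and $e=(T\delta/\ell+8\tau\ell/T+4\theta)R_Y$.

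*(d)* Lemma 7 gives (12) with $Z=H$ and $e=4\theta R_H+4\tau R_{LH}$. ∎

### A.3 Proof of Corollary 3

Whenever a hypothesis is expressed through $\varepsilon$, we take $r=2$.

**Lemma 9.** *The following bounds hold.*

1. *$\delta\le\varepsilon$.*
2. *If $\varepsilon<s$, then $q\le\varepsilon\sqrt s/(s-\varepsilon)$.*
3. *If the graph is unweighted, then $q\le\varepsilon^2/(2s)$.*
4. *If $q\le1/2$ and $\varepsilon\le s/12$, then $g_a\ge3n_a/8$, $\tau\le3/s$ and $\theta\le3\varepsilon/s$.*

*Proof.* Since $L^\circ\mathbf 1_{C_a}=0$, we have $\sum_{i\in C_a}o_i^2\le\|L\mathbf 1_{C_a}\|_2^2\le\varepsilon^2n_a$. The $i$-th diagonal entry of $L-L^\circ$ is $x=d_i-n_a$, so $|x|\le\varepsilon$. These facts give the first two bounds.

In an unweighted graph $x$ is an integer, and node $i$ misses $o_i-x$ edges of its clique. Put $q_i=o_i/d_i\in[0,1]$. The squared norm of row $i$ of $L-L^\circ$ gives
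$$\varepsilon^2\ge x^2+2o_i-x=2q_in_a+x^2-(1-2q_i)x\ge2q_in_a.$$

For the last claim, let $u$ be a unit vector supported on $C_a$ with zero sum. Since $o_i\le(n_a+\varepsilon)/2$,
$$u^\top L_au=u^\top Lu-\sum_io_iu_i^2\ge(n_a-3\varepsilon)/2\ge3n_a/8.$$
Hence $\tau\le\frac8{3s}\sqrt{12/11}<3/s$. ∎

Put $\Delta_0=\gamma\sigma\sqrt{2/S_{\max}}$ and $\Omega_0=\alpha\|Y\|_{\rm op}\sqrt{2/S_{\min}}$. As $\Delta_0\le\Omega_0$, the hypothesis of the corollary forces $3q+52\theta<1$, so (8) applies. For $Z=PH$ and $w=\mathbf 1_{C_a}/n_a-\mathbf 1_{C_b}/n_b$,
$$\bar z_a-\bar z_b=w^\top U_k\operatorname{diag}\big(p(\lambda_1),\dots,p(\lambda_k)\big)U_k^\top Y.$$
Thus $\Omega_Z\le\Omega_0$ and $\Delta_Z\ge(1-2\theta)\Delta_0$. By (2),
$$\Gamma_Z(q)-50\theta\Omega_Z\ge\Delta_0-(3q+52\theta)\Omega_0>2\sqrt2\beta\|Y\|_{\rm op},$$
and Theorem 2(a) applies.

Either replacement for $3q+52\theta$ is likewise forced to be below one. Lemma 9 then shows that it bounds $3q+52\theta$ from above. In the unweighted case we use $\varepsilon\le\varepsilon^2$, which holds because $L-L^\circ$ has integer entries.

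*The coefficient of $\beta$.* Take two disjoint $s$-cliques, so that $M=M'=0$, with nodes $1,2,3\in C_1$ and $4\in C_2$. Let $u_1,u_2,v_1,v_2$ be the unit vectors along
$$\mathbf 1,\qquad \mathbf 1_{C_1}-\mathbf 1_{C_2},\qquad \mathbf 1_{\{1\}}-\mathbf 1_{\{2\}},\qquad (I-P^\circ)(\mathbf 1_{\{4\}}-\mathbf 1_{\{3\}}).$$
They are orthonormal. Let $Y=[\sigma u_1+v_1,\ \sigma u_2+v_2]$, $p(0)=1$ and $p(s)=\beta$, where $\beta(\sqrt2+\sqrt{2-2/s})=\sigma\sqrt{2/s}$. Then $\|h_1-h_2\|_2=\|h_3-h_4\|_2=\sqrt2\beta$, so separability fails. Yet $\Delta_0/(\beta\|Y\|_{\rm op})\to2\sqrt2$ as $s\to\infty$ and $\sigma\to0$. ∎

### A.4 Proof of Theorem 4

*Part (i).* For $s\ge144$, Lemma 9 gives $q\le q^*-\eta$, $\delta\le\sqrt s$, $\tau\le3/s$ and $\theta\le3/\sqrt s$. By (3), $\Gamma_Y(q)\ge\eta\Omega\ge(\eta/\rho)R_Y$. Theorem 2(b) therefore applies to $PY$ once $870/\sqrt s<\eta/\rho$.

All degrees are at most $S_{\max}+\varepsilon\le\ell$. With $J=200\rho/\eta$, the coefficient of $R_Y$ in Theorem 2(c) is at most $96/J+(2J+24)/\sqrt s$. This is below $\eta/\rho$ for $s\ge s_0(\eta,\rho)$.

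*Rewired cliques.* The counterexamples share one construction. Start with $k$ cliques of size $s$ and mark at most three nodes. At each marked node, delete at most $t\le s/2$ edges and add equally many edges to other clusters. Choose the other endpoints of all these edges to be distinct and unmarked. Call a node *untouched* if none of its edges changes.

The matrix $L-L^\circ$ is a diagonal matrix with entries in $\{0,\pm1\}$ plus the signed adjacency matrix of disjoint stars with at most $2t$ leaves. Hence
$$\varepsilon\le\sqrt{2t}+1,\qquad q\le1/2.$$
For large $s$, Lemma 9 gives $\theta=O(s^{-1/2})$, so Lemmas 7 and 8 apply.

A marked or untouched node $i$ has a closed neighborhood of size $s$. Let $\pi_{ib}$ be the fraction of it lying in $C_b$. By (5) and (6), every $f$ satisfies
$$\Big|f_i-\sum_b\pi_{ib}\bar f_b\Big|\le\sum_b\|f-\bar f_b\|_{2,b}+\frac{\omega(Lf)}s\le\frac{3k}s\big(\omega(Lf)+\varepsilon\,\omega(f)\big). \tag{13}$$
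If $f=Pf$, Lemma 8 turns this into
$$\Big|f_i-\sum_b\pi_{ib}\bar f_b\Big|\le\frac{18k\varepsilon}s\,\omega(\bar f). \tag{14}$$

*Part (ii).* Choose $x\in(q^*,q^*+\eta)$ with $x<1/2$, and with $x<1/3$ if $q^*<1/3$. A point of $B_a(x)$ has the form $\sum_b\pi_b\mu_b$ for a probability vector $\pi$ with $\pi_a\ge1-x$. To give a marked node of $C_a$ this point as its *target*, send $\lfloor\pi_bs\rfloor$ of its edges to $C_b$ for each $b\ne a$. By (14) and the last assertion of Lemma 8, its row in $PY$ tends to the target as $s\to\infty$. The row of an untouched node of $C_a$ tends to $\mu_a$.

Pick $a,b$ with $\|\mu_a-\mu_b\|_2=\Omega$, and mark a node of $C_a$ with target $(1-x)\mu_a+x\mu_b$. Its distance to an untouched node of $C_a$ tends to $x\Omega$. We now create a between-cluster distance with a smaller limit.

- If $q^*=1/3$, mark a node of $C_b$ with target $x\mu_a+(1-x)\mu_b$. The two targets are $(1-2x)\Omega<x\Omega$ apart.
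- If $q^*<1/3$, use $\Gamma_Y(x)<0$ to mark two more nodes, in different clusters, with targets less than $x\Omega$ apart.

Each marked node uses at most $xs$ endpoints in any cluster. We have $2x<1$ in the first case and $3x<1$ in the second. So for large $s$ the endpoints can be chosen distinct, leaving an untouched node in every cluster. Separability fails, while $\varepsilon^2\le(\sqrt{2xs}+1)^2\le2(q^*+\eta)s$.

*Part (iii).* Choose $x\in(1/3,1/2)$ with $2x<2/3+\eta$. First take two clusters, mark one node in each, and rewire $t=\lfloor xs\rfloor$ edges at both. Then $\varepsilon^2\le(2/3+\eta)s$ for large $s$. Put $\chi=\mathbf 1_{C_1}-\mathbf 1_{C_2}$, $F=p(L)$ and $h=F\chi$.

Suppose that $F(\chi+v)$ is cluster-separable for every $v$ with $\bar v=0$ and $\|v\|_\infty\le\kappa$. We derive a contradiction when $\kappa$ is large.

Take $v\ne0$ with $\bar v=0$, and take $i\in C_1$, $j\in C_2$. The affine function $c\mapsto h_i-h_j+c\big((Fv)_i-(Fv)_j\big)$ has no zero on $|c|\le\kappa/\|v\|_\infty$. Hence $|(Fv)_i-(Fv)_j|\le\|v\|_\infty\omega(h)/\kappa$. Two nodes of one cluster can be compared through a node of the other, so
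$$\omega(Fv)\le2\|v\|_\infty\,\omega(h)/\kappa.$$

The two clusters have the same mean foreign degree $\bar o\le\varepsilon$, and $(L\chi)_i=2o_i\chi_i$. So $L\chi=2\bar o\chi+v$ with $\bar v=0$ and $\|v\|_\infty\le s$. Since $F$ commutes with $L$,
$$\omega(Lh)=\omega(FL\chi)\le(2\varepsilon+2s/\kappa)\,\omega(h).$$

Put $\zeta=\varepsilon/s+1/\kappa$. Lemma 7 gives $\omega(h)\le\omega(\bar h)+36\zeta\omega(h)$, so $\omega(h)\le2\omega(\bar h)$ when $\zeta\le1/72$. The error in (13) for $h$ is then at most $36\zeta\omega(\bar h)$. It follows that:

- the two marked nodes are at distance at most $(1-2t/s+72\zeta)\,\omega(\bar h)$;
- a marked node and an untouched node of its cluster are at distance at least $(t/s-72\zeta)\,\omega(\bar h)$.

Because $t/s\to x>1/3$, this contradicts the separability of $h$ once $\kappa$ and $s$ exceed constants depending only on $x$.

For general means, add $k-2$ isolated $s$-cliques with features $\mu_3,\dots,\mu_k$. On $C_1\cup C_2$, take a vector $v$ for which separability fails and set
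$$y_i=\tfrac12(\mu_1+\mu_2)+\tfrac12(\chi_i+v_i)(\mu_1-\mu_2).$$
This $Y$ is $(1+\kappa)$-admissible. On $C_1\cup C_2$, the distances in $p(L)Y$ are proportional to those in $F(\chi+v)$, so separability fails. ∎

### A.5 Proof of Proposition 5

For large $s$, Lemma 9 gives $q\le(1-\eta)/2$ and $\theta\le3/\sqrt s$. Apply the first inequality of (11) to $\pm Yw_b$, whose oscillation is at most $\rho$. For $i\in C_b$ we get
$$\langle(PY)_i,w_b\rangle\ge1-q-\eta/4-105\theta\rho,$$
and for $i\notin C_b$ the same inner product is at most $q+\eta/4+105\theta\rho$. For large $s$ these bounds lie strictly on opposite sides of $1/2$. The output at a node of $C_a$ is therefore a positive multiple of the $a$-th basis vector.

For the converse, take two $s$-cliques, with $s$ large and even, and one extra node adjacent to half of each. Give the cliques orthonormal features $w_1,w_2$, and give the extra node their midpoint. Whichever clique this node is assigned to, $L-L^\circ$ is a signed star with $s$ leaves plus a diagonal matrix of norm one. So $\varepsilon\le\sqrt s+1$ and the feature hypotheses hold for both partitions. No embedding is cluster-separable for both, since the extra node would have to be strictly closer to each clique than to the other. ∎

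### A.6 Proof of Proposition 6

Write $s=S_{\min}$ and $S=S_{\max}$. If $\varepsilon<\varepsilon_*/13$, then $160\varepsilon^2<s^{3/2}S^{-1/2}$, because $\varepsilon<1$ implies $\varepsilon=0$. Lemma 9 and (7) show that the ideal filter exists. Corollary 3 applies to it with $Y=U_k$, $\alpha=\gamma=\sigma=1$ and $\beta=0$.

For the converse, take two rewired $s$-cliques and $k-2$ isolated $S$-cliques. By (7) and Lemma 9, the rewired component has second eigenvalue at most $2\varepsilon$ and third eigenvalue at least $3s/8$. So $\operatorname{span}(U_k)$ is spanned by the component indicators and the unit second eigenvector $u$ of the rewired component. Distances inside that component equal $|u_i-u_j|$, and (14) applies to $u$ with two clusters.

If $S<25s$, mark a node in each rewired clique and take $t=\lfloor2s/5\rfloor$. By (14), the marked nodes are $(1/5+o(1))\omega(\bar u)$ apart. Each is $(2/5+o(1))\omega(\bar u)$ from the untouched nodes of its own cluster. Separability fails with $\varepsilon\le\sqrt s\le\sqrt5\,\varepsilon_*$.

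If $S\ge25s$, mark one node and take $t=\max\{10^6,\lceil2s^{3/2}S^{-1/2}\rceil\}$, which is at most $s/2$ for large $s$. Then $\varepsilon=O(\varepsilon_*)$ and $72\varepsilon\le t/4$. The entries of $u$ have mean zero and variance $1/(2s)$, so $\omega(u)\ge\sqrt{2/s}$. By (14) and Lemma 8, the distance from the marked node to an untouched node of its cluster is at least
$$\frac{t-72\varepsilon}s\,\omega(\bar u)\ge\frac t{2s}\sqrt{2/s}\ge\sqrt{2/S}.$$
The right side is the distance between two of the isolated cliques, so separability fails. ∎
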